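# A Short Proof of the PAC-Bayes Bound for Maximum Entropy Discrimination Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard proofs of margin bounds for averaging predictors replace the predictor by a random finite ensemble, apply the PAC-Bayes theorem to the ensemble, and then undo the replacement. Zhu and Xing (2009) take this route to the generalization bound of *Maximum Entropy Discrimination Markov Networks* (MaxEnDNet). In this paper, we prove their bound by a short counting argument, which has three advantages: 1) It uses no random ensemble and no PAC-Bayes theorem, and its deepest input is Hoeffding's inequality for random signs, applied once. 2) It treats all margin thresholds together, with no union bound over thresholds and no ensemble size to tune. 3) It gives the bound exactly as stated, with explicit constants, whereas the original argument leaves an extra term that diverges as the margin tends to zero.

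## 1. Introduction

Structured prediction asks for a map from inputs to sequences, trees or other objects drawn from an exponentially large set $\mathcal Y$. Max-margin Markov networks (Taskar et al., 2003) learn such a map through a single weight vector. The MaxEnDNet of Zhu and Xing (2009), which builds on maximum entropy discrimination (Jaakkola et al., 1999), instead learns a distribution $p$ over weights and predicts by averaging. It seeks large margins while keeping the divergence $KL(p\|p_0)$ from a prior small.

The justification for this objective is Theorem 8 of their paper, which bounds the test error in terms of the training margins and this divergence. We take it as the main theorem, since it is the statistical guarantee of the model and the result with by far the longest proof. Their closed form for the optimum $p$ (Theorem 2) is an instance of convex duality, and we include its proof in Appendix A for completeness.

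In this paper, we derive the generalization bound from two observations. First, on a finite set of instances, any $p$ can be imitated to accuracy $2\eta$ by multiplying the prior by at most $KL(p\|p_0)/\eta^2$ factors of the form $1\pm\eta F$, where $F$ is a discriminant value at one of the instances. This is the usual multiplicative-weights argument, and its use for building covers goes back to Zhang (2002). Second, such a product is a *polynomial* in $\eta$. It therefore produces few distinct error patterns as $\eta$ varies, and one count serves every margin. The classical double-sample argument then finishes the proof.

We proceed as follows. Section 2 states the bound and recalls its existing proof. Section 3 establishes the two observations, and Section 4 deduces the bound. Section 5 reviews related work, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal Y$ be finite with $|\mathcal Y|\ge2$, and let $F(\mathbf x,\mathbf y;\mathbf w)\in[-c,c]$ be a measurable discriminant function. Write $\langle\cdot\rangle_p$ for expectation under a distribution $p$ over the models $\mathbf w$. The averaging model and its margin on an instance $z=(\mathbf x,\mathbf y)$ are

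$$
h_p(\mathbf x,\mathbf y)=\langle F(\mathbf x,\mathbf y;\mathbf w)\rangle_p,
\qquad
M(p,z)=h_p(\mathbf x,\mathbf y)-\max_{\mathbf y'\ne\mathbf y}h_p(\mathbf x,\mathbf y').
$$

Let $\mathcal D=(z_1,\dots,z_N)$ be drawn i.i.d. from $Q$, and let $\Pr_{\mathcal D}$ denote empirical frequency. For a fixed prior $p_0$, the theorem of Zhu and Xing asserts that with probability at least $1-\delta$, simultaneously for all $p$ and all $\gamma>0$,

$$
\Pr_Q\big(M(p,z)\le0\big)\le\Pr_{\mathcal D}\big(M(p,z)\le\gamma\big)
+O\left(\sqrt{\frac{\gamma^{-2}KL(p\|p_0)\ln(N|\mathcal Y|)+\ln N+\ln\delta^{-1}}{N}}\right).
\tag{1}
$$

Here $c$ is treated as a constant.

Besides the inequalities of Markov and Chebyshev and the non-negativity of $KL$, we use two standard facts. The first is

$$
u-u^2\le\ln(1+u)\le u\qquad\text{for }|u|\le\tfrac12. \tag{2}
$$

The second is Hoeffding's (1963) inequality: for independent uniform signs $\sigma_i$, constants $|a_i|\le1$ and $\epsilon>0$,

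$$
\Pr\Big(\frac1N\sum_{i=1}^N\sigma_ia_i>\epsilon\Big)\le e^{-N\epsilon^2/2}. \tag{3}
$$

For comparison, we close this section by recalling the original proof, which follows Langford et al. (2001). It has five stages:

1. Draw $m$ models from $p$, round them randomly, and average them.
2. Compare the margins of this ensemble with those of $h_p$, by one concentration estimate under $Q$ and another on $\mathcal D$.
3. Apply the PAC-Bayes theorem (McAllester, 1999) on the $m$-fold product space.
4. Take a union bound over $m$ and over the thresholds.
5. Choose $m=\lceil16c^2\gamma^{-2}\ln\frac{N|\mathcal Y|^2}{KL(p\|p_0)+1}\rceil$ to balance the errors.

Stage 4 puts a term $\ln(m+1)$ under the square root. If $\gamma\to0$ with $KL(p\|p_0)\le\gamma^2$, this term diverges while the remainder in (1) stays bounded. The discrepancy is harmless in typical use, but (1) is claimed for all $p$ and $\gamma$, and we prove it in that form.

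## 3. Sparse Reweighting of the Prior

Instead of sampling from $p$, we approximate it deterministically, starting from $p_0$. Throughout this section $c=1$, and $\mathcal Z$ is a fixed set of at most $2N$ instances. Let

$$
\Phi=\big\{\mathbf w\mapsto\pm F(\mathbf x,\mathbf y';\mathbf w):\ (\mathbf x,\mathbf y)\in\mathcal Z,\ \mathbf y'\in\mathcal Y\big\},
\qquad J=4N|\mathcal Y|.
$$

Then $|\Phi|\le J$, and every member of $\Phi$ takes values in $[-1,1]$.

**Definition 1 (Reweighted Priors and Margin Sets)** *For a list $s=(\phi_1,\dots,\phi_t)\in\Phi^t$ with $t\ge0$, and a step size $\eta\in(0,\frac12]$, define the distribution $q_{s,\eta}$ and its margin set by*

$$
q_{s,\eta}(\mathrm d\mathbf w)\propto p_0(\mathrm d\mathbf w)\prod_{r=1}^t\big(1+\eta\phi_r(\mathbf w)\big),
\qquad
S(s,\eta)=\{z\in\mathcal Z: M(q_{s,\eta},z)\le4\eta\}.
$$

*Let $\mathcal S_t(\mathcal Z)$ be the collection of margin sets arising from all lists of length $t$ and all step sizes.*

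### 3.1 Greedy Approximation

We first show that the margin set of some short list contains the errors of $p$ and contains only instances on which $p$ has a small margin.

**Lemma 2 (Sandwich)** *Let $KL(p\|p_0)<\infty$ and $\eta\in(0,\frac12]$. There are $t\le KL(p\|p_0)/\eta^2$ and $S\in\mathcal S_t(\mathcal Z)$ such that*

$$
\{z\in\mathcal Z:M(p,z)\le0\}\ \subseteq\ S\ \subseteq\ \{z\in\mathcal Z:M(p,z)\le8\eta\}.
$$

**Proof** Start with the empty list $s$, and write $q=q_{s,\eta}$ for the current distribution. While some $\phi\in\Phi$ has $\langle\phi\rangle_p-\langle\phi\rangle_q>2\eta$, append it to $s$. This replaces $q$ by $q'=q\,(1+\eta\phi)/(1+\eta\langle\phi\rangle_q)$, and by (2),

$$
\begin{aligned}
KL(p\|q)-KL(p\|q')&=\langle\ln(1+\eta\phi)\rangle_p-\ln\big(1+\eta\langle\phi\rangle_q\big)\\
&\ge\eta\langle\phi\rangle_p-\eta^2-\eta\langle\phi\rangle_q\ >\ \eta^2 .
\end{aligned}
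$$

Since $KL\ge0$, the loop stops after $t\le KL(p\|p_0)/\eta^2$ steps. As $\Phi=-\Phi$, we then have $|h_p-h_q|\le2\eta$ at every input occurring in $\mathcal Z$ and every label. Hence $|M(p,z)-M(q,z)|\le4\eta$ on $\mathcal Z$, and $S=S(s,\eta)$ satisfies both inclusions. ∎

### 3.2 Counting the Margin Sets

Although the step size ranges over a continuum, there are few margin sets.

**Lemma 3 (Number of Margin Sets)** *For every $t\ge0$, we have $|\mathcal S_t(\mathcal Z)|\le3NJ^{2t}$.*

**Proof** For $t=0$ the distribution is always $p_0$, so the sets are nested and there are at most $2N+1\le3N$ of them.

For $t\ge1$, fix one of the at most $J^t$ lists $s$. Multiplying by the positive normalizer of $q_{s,\eta}$, we see that $(\mathbf x,\mathbf y)\in\mathcal Z$ belongs to $S(s,\eta)$ exactly when, for some $\mathbf y'\ne\mathbf y$,

$$
\Big\langle\big(F(\mathbf x,\mathbf y;\mathbf w)-F(\mathbf x,\mathbf y';\mathbf w)-4\eta\big)\prod_{r=1}^t\big(1+\eta\phi_r(\mathbf w)\big)\Big\rangle_{p_0}\le0 .
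$$

Thus $S(s,\eta)$ is determined by the signs of fewer than $J/2$ polynomials in $\eta$, each of degree at most $t+1$. Those that are not identically zero have $R<J(t+1)/2$ real roots in total. These roots and the complementary open intervals split the line into $2R+1\le J(t+1)$ pieces, on each of which all the signs are constant. Since $t+1\le2J^{t-1}$, we get $|\mathcal S_t(\mathcal Z)|\le(t+1)J^{t+1}\le2J^{2t}$. ∎

## 4. Generalization Bound

The two lemmas reduce (1) to a union bound over the margin sets of a double sample. We state the result with explicit constants and for an arbitrary prior, continuous or not.

**Theorem 4 (PAC-Bayes Bound of MaxEnDNet, Explicit Form)** *Let $|F|\le c$, let $p_0$ be any prior, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal D$, every distribution $p$ and every $\gamma>0$ satisfy*

$$
\begin{aligned}
\Pr_Q\big(M(p,z)\le0\big)\le{}&\Pr_{\mathcal D}\big(M(p,z)\le\gamma\big)+\frac1{\sqrt{2N}}\\
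&+\sqrt{\frac{384\,c^2\gamma^{-2}KL(p\|p_0)\ln(4N|\mathcal Y|)+2\ln(8N/\delta)}{N}} .
\end{aligned}
\tag{4}
$$

For $N\ge2$ we have $\ln(4N|\mathcal Y|)\le2\ln(N|\mathcal Y|)$, $\ln(8N)\le4\ln N$ and $\frac12\le\ln N$. So (4) implies (1), with a constant depending only on $c$.

**Proof** Dividing $F$ and $\gamma$ by $c$, we may assume $c=1$. Let $\mathcal D'=(z_1',\dots,z_N')$ be an independent copy of $\mathcal D$, and let $\mathcal Z$ be the set of instances occurring in either sample.

**Step 1: The two samples agree on all margin sets.** Put $\epsilon_t=\sqrt{\frac2N\ln(8NJ^{3t}/\delta)}$, and let $G$ be the event that

$$
\Pr_{\mathcal D'}(S)-\Pr_{\mathcal D}(S)>\epsilon_t\quad\text{for some }t\ge0\text{ and some }S\in\mathcal S_t(\mathcal Z).
$$

Exchanging each $z_i$ with $z_i'$ according to an independent fair coin changes neither the law of $(\mathcal D,\mathcal D')$ nor the set $\mathcal Z$. For fixed samples and fixed $S$, the difference after the exchanges is $\frac1N\sum_i\sigma_i\big(\mathbb I(z_i'\in S)-\mathbb I(z_i\in S)\big)$. By (3), Lemma 3 and $J\ge8$,

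$$
\Pr(G)\le\sum_{t\ge0}3NJ^{2t}e^{-N\epsilon_t^2/2}=\frac{3\delta}8\sum_{t\ge0}J^{-t}\le\frac\delta2 .
$$

By Markov's inequality, $\Pr(G\mid\mathcal D)<\frac12$ with probability at least $1-\delta$. Fix any such $\mathcal D$.

**Step 2: The bound holds for this $\mathcal D$.** Take any $p$ and $\gamma$. We may assume $KL(p\|p_0)<\infty$ and, since $M\le2$, also $\gamma<2$, because otherwise (4) is trivial.

Let $A=\{z:M(p,z)\le0\}$. The frequency $\Pr_{\mathcal D'}(A)$ has mean $\Pr_Q(A)$ and variance at most $1/(4N)$. By Chebyshev's inequality, it is at least $\Pr_Q(A)-1/\sqrt{2N}$ with probability at least $\frac12$. Hence there is a $\mathcal D'$ for which this holds and $G$ fails.

Apply Lemma 2 to the resulting $\mathcal Z$ with $\eta=\gamma/8$. It gives $t\le64\gamma^{-2}KL(p\|p_0)$ and $S\in\mathcal S_t(\mathcal Z)$ for which

$$
\Pr_Q(A)-\frac1{\sqrt{2N}}\le\Pr_{\mathcal D'}(A)\le\Pr_{\mathcal D'}(S)\le\Pr_{\mathcal D}(S)+\epsilon_t\le\Pr_{\mathcal D}\big(M(p,z)\le\gamma\big)+\epsilon_t .
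$$

Since $N\epsilon_t^2=6t\ln J+2\ln(8N/\delta)$, this proves (4). ∎

No additional measurability assumption is needed. The right side of (4) is right-continuous in $\gamma$, so it suffices to treat rational $\gamma$ and to allow only rational $\eta$ in Definition 1. Naming each member of $\Phi$ by a sample position, a label and a sign then exhibits $G$ as a countable union of measurable events.

## 5. Related Work

The random-ensemble method originates with Schapire et al. (1998). Langford et al. (2001) combined it with the PAC-Bayes theorem for binary classification, and Zhu and Xing (2009) carried that argument over to structured outputs. Its most economical form that we know is the derandomization framework of Biggs and Guedj (2022). If the PAC-Bayes theorem is granted and $\gamma$ is fixed in advance, that route is also short, and it gives better numerical constants than (4). It still needs a random surrogate, two margin comparisons with failure probabilities, and the PAC-Bayes theorem itself. Extending it to all $\gamma$ by a union bound then costs a term that (1) does not allow. In our proof the margin comparison is the pair of inclusions in Lemma 2, and all thresholds are handled by counting roots.

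The work closest to ours is that of Zhang (2002), who builds $\ell_\infty$ covers of regularized linear classes, including entropy-regularized ones, from online mistake bounds. Collins (2004) and Taskar et al. (2003) apply his Euclidean covers to structured prediction. Lemma 2 is a version of his idea, and it is also close to the sparse approximation theorem of Lee (2017), which uses products of linear factors. The linear update and its analysis through (2) are standard in online learning (Cesa-Bianchi et al., 2007; Arora et al., 2012). The double sample is due to Vapnik and Chervonenkis (1971), and it was used with margin covers by Bartlett (1998). Counting sign patterns of polynomials is a familiar way to bound capacity (Goldberg and Jerrum, 1995).

We claim none of these tools. What we add is the observation that the linear update makes the cover polynomial in its scale, so that all scales can be counted together, and the resulting proof of (1). We have not found this observation in earlier work.

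Sharper rates are known for binary classification. Kakade et al. (2008) use Rademacher complexity to remove the factor $\ln N$ multiplying the divergence, and they pay an iterated logarithm of $1/\gamma$ for uniformity in the margin. Larsen and Schalburg (2025) give tight bounds for finite sets of voters. Høgsgaard (2026) uses a double sample to treat voters of finite VC dimension when the empirical margin loss is zero. These results do not cover the structured bound (1).

## 6. Conclusions and Future Work

We have given an elementary proof of the generalization bound of MaxEnDNet, valid for all posteriors and all margins at once. It consists of: 1) a greedy reweighting of the prior; 2) a count of the roots of univariate polynomials; and 3) one double-sample argument. It also gives a concrete meaning to the complexity term. Up to constants, $\gamma^{-2}KL(p\|p_0)$ bounds the number of input-label pairs needed to describe the predictor on a sample, and $\ln(N|\mathcal Y|)$ is the cost of naming each pair.

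We have not optimized the constants. It would be interesting to know whether an equally short argument removes the factor $\ln N$ multiplying the divergence while remaining uniform in $\gamma$.

## Appendix A. The Solution to MaxEnDNet

We record a proof of Theorem 2 of Zhu and Xing (2009). It is the standard duality argument for entropy minimization (see Csiszár, 1975; Boyd and Vandenberghe, 2004). We claim no novelty for it, and it is not used above. Here $F$ need not be bounded.

Given training pairs $(\mathbf x^i,\mathbf y^i)$ and losses $\Delta\ell_i$, index the constraints by $j=(i,\mathbf y)$ with $\mathbf y\ne\mathbf y^i$. Write $\xi_j$ for the slack $\xi_i$, and put

$$
g_j(\mathbf w)=F(\mathbf x^i,\mathbf y^i;\mathbf w)-F(\mathbf x^i,\mathbf y;\mathbf w)-\Delta\ell_i(\mathbf y),
\qquad r_j(p,\xi)=\langle g_j\rangle_p+\xi_j .
$$

Let $U$ be a closed proper convex function, and let $f(p,\xi)=KL(p\|p_0)+U(\xi)$. Let $\mathcal C$ be the convex set of pairs $(p,\xi)$ for which $\xi\ge0$, $f$ is finite and every $g_j$ is $p$-integrable. The MaxEnDNet problem P1 minimizes $f$ over $\mathcal C$ subject to $r\ge0$. For $\alpha\ge0$, define

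$$
Z(\alpha)=\langle e^{\alpha^\top g}\rangle_{p_0},\qquad
U^\star(\alpha)=\sup_{\xi\ge0}\Big(\sum_j\alpha_j\xi_j-U(\xi)\Big),\qquad
d(\alpha)=-\ln Z(\alpha)-U^\star(\alpha).
$$

When $Z(\alpha)<\infty$, let $p_\alpha=p_0e^{\alpha^\top g}/Z(\alpha)$.

**Theorem 5 (Solution to MaxEnDNet)** *Assume Slater's condition, as Zhu and Xing do: some pair in $\mathcal C$ has all $r_j>0$. If $(p^\star,\xi^\star)$ solves P1 with value $f^\star$, then $\max_{\alpha\ge0}d(\alpha)=f^\star$, and $p^\star=p_\alpha$ for every maximizer $\alpha$.*

**Proof** Let $\alpha\ge0$ with $d(\alpha)>-\infty$. The identity $KL(p\|p_0)-\alpha^\top\langle g\rangle_p=KL(p\|p_\alpha)-\ln Z(\alpha)$ gives

$$
f^\star\ge f^\star-\alpha^\top r(p^\star,\xi^\star)\ge d(\alpha)+KL(p^\star\|p_\alpha).
$$

Both claims therefore follow once we find one $\alpha\ge0$ with $d(\alpha)\ge f^\star$.

The function $v(u)=\inf\{f(p,\xi):(p,\xi)\in\mathcal C,\ r(p,\xi)\ge u\}$ is convex and nondecreasing, and $v(0)=f^\star$. By Slater's condition, $v<+\infty$ near $0$. So $v$ has a subgradient $\alpha\ge0$ at $0$, which yields $f-\alpha^\top r\ge f^\star$ on $\mathcal C$. Taking $p\propto p_0e^{\alpha^\top g}\,\mathbb I(\|g\|\le B)$ for large $B$, we obtain

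$$
-\ln\big\langle e^{\alpha^\top g}\,\mathbb I(\|g\|\le B)\big\rangle_{p_0}+U(\xi)-\sum_j\alpha_j\xi_j\ge f^\star
\qquad\text{for all }\xi\ge0 .
$$

Taking the infimum over $\xi$ and letting $B\to\infty$ gives $d(\alpha)\ge f^\star$. ∎
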